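# No Double Acceleration on the Downlink: A Broadcast Lower Bound for All Algorithms in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed optimization, the clients upload messages to a server, which answers all of them with one broadcast. CompressedScaffnew combines local training with compression. When the number $n$ of clients and the dimension $d$ both exceed the condition number $\kappa$, it lets each client upload only $\widetilde{\mathcal O}(d)$ numbers. We prove that no algorithm achieves the same on the downlink. For $n\ge\kappa$ and $d\ge\kappa^5$, halving the squared distance to the solution requires $\Omega(d\kappa^{1/12})$ broadcast bits. This holds even if the clients know their functions completely, have unlimited computing power, and upload messages of $\exp(d/\sqrt\kappa)/n$ bits. No assumption is made on the form of the iterates or of the compressors.

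## 1 Introduction

In federated learning, many clients train a common model while keeping their data. They exchange information through a server, and these exchanges usually cost more than the computations. Two remedies are widely used. Local Training (LT) does more work between exchanges, and Communication Compression (CC) shortens the messages.

Condat, Agarský and Richtárik [4] showed that the two gains can be combined. They give weight $1$ to the uplink and weight $c\in[0,1]$ to the downlink. The total cost of their algorithm CompressedScaffnew is then

$$\widetilde{\mathcal O}\Big(d\sqrt{\kappa/n}+\sqrt{d\kappa}+d+\sqrt c\,d\sqrt\kappa\Big).\tag{1}$$

If $n,d\ge\kappa$, the first three terms are $\mathcal O(d)$. The condition number then matters only through the last term, which is due to the downlink. The authors propose compressing the downlink as future work. We ask whether this, or any other technique, can bring the total cost down to $\widetilde{\mathcal O}(\sqrt{d\kappa}+d)$ for a fixed $c>0$. We prove that it cannot.

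### 1.1 Formalism

We consider the problem

$$\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{2}$$

where client $i$ holds an $L$-smooth and $\mu$-strongly convex function $f_i$. We write $\kappa:=L/\mu$, and $x^\star$ for the solution. The algorithm starts at $0$, and we call its output $\hat x$ *acceptable* if

$$\|\hat x-x^\star\|^2\le\tfrac12\|x^\star\|^2.$$

Logarithms are natural, and $\Pi_S$ is the orthogonal projector onto a subspace $S$.

### 1.2 The Asymmetric Communication Model

**Uplink and downlink.** As in [4], the clients upload in parallel, and the server sends the same message to all of them. UpCom is the sum, over the rounds, of the length of the longest upload. DownCom is the total length of the broadcast, and

$$\text{TotalCom}=\text{UpCom}+c\cdot\text{DownCom}.$$

We count bits, because one exact real number can encode a whole function.

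**Protocols.** A *$(U,B)$-protocol*, with $U\ge1$, has rounds $t=0,\ldots,B$.

- In round $t$, client $i$ uploads a message $M_i^t$ of at most $U$ bits. It is a function of $f_i$ and of the bits $\beta_{\le t}=(\beta_1,\ldots,\beta_t)$ broadcast so far.
- The server then broadcasts a bit $\beta_{t+1}$ if $t<B$, and outputs $\hat x$ if $t=B$. Both are functions of all the messages received.

These functions are arbitrary measurable maps and may use shared randomness. Any algorithm with self-delimiting messages, $\text{UpCom}\le U$ and $\text{DownCom}\le B$ can be put in this form by sending its broadcast one bit at a time. The model thus covers any amount of LT, any form of momentum, and any compressor.

### 1.3 Downlink Efficiency: State of the Art

#### 1.3.1 Algorithms

Scaffnew [16] reaches the cost $\widetilde{\mathcal O}(d\sqrt\kappa)$ by LT. CompressedScaffnew, TAMUNA [5] and LoCoDL [6] add CC on the uplink, and ADIANA [13, 11] combines uplink CC with momentum. 2Direction [21] and BiCoLoR [7] compress in both directions, but their guarantee for a fixed $c>0$ is still $\widetilde{\mathcal O}(d\sqrt\kappa)$.

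#### 1.3.2 Lower Bounds

The known lower bounds are of two kinds, compared in Table 1.

The first kind holds for all protocols but counts the uplink as well. This is the case in Tsitsiklis and Luo [19], in Korhonen and Alistarh [12], and in the work on linear systems, regression and linear programming [22, 8]. These bounds do not constrain DownCom alone.

The second kind restricts the algorithm. The results closest to ours are those of Gruntkowska, Tyurin and Richtárik [10] and of Tyurin [20]. They show that adding clients does essentially nothing to reduce the downlink cost. They concern nonconvex functions and zero-respecting methods whose server uses random sparsification.

**Table 1.** Lower bounds on communication.

| Reference | Algorithms | Quantity | Bound |
|---|---|---|---|
| [19, 12] | all | uplink and downlink together | order $d\log\epsilon^{-1}$ bits per client |
| [1] | span methods | rounds | order $\sqrt\kappa\log\epsilon^{-1}$ |
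| [11] | span methods with independent unbiased uplink compressors | rounds | matches ADIANA |
| [10, 20] | zero-respecting methods with random sparsifiers (nonconvex case) | downlink | at most a polylogarithmic gain from $n$ |
| **Theorem 1** | **all** | **downlink alone** | **order $d\kappa^{1/12}$ bits** |

## 2 Goals, Challenges, Contributions

Our goal is a lower bound on DownCom that grows polynomially with $\kappa$ and holds however generous the other resources are. To our knowledge, Theorem 1 is the first bound on DownCom for (2) that is superlinear in $d$ and valid for all protocols. This section describes the difficulties informally.

First, the usual hard instances do not work. A client with a quadratic function can upload its $\mathcal O(d^2)$ coefficients, and no broadcast is then needed. We instead give each client a polyhedron with exponentially many constraints. One is relevant and the others are decoys, and the client cannot tell which is which. The relevant constraints are arranged along a path of length $k$. The server can describe one of them only after it has learned the previous one.

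Second, convexity limits the number of decoys, because they must not cut off the solution. Pointing out one constraint therefore costs only about $b\ll d/k$ bits, and a whole path costs less than $d$ bits. So we place $m\gg d/b$ paths in the same space. Each client's constraints are made almost insensitive to the other paths.

Third, this insensitivity lets one message serve many clients. If the server broadcasts the sum of the $m$ current directions, each client filters out the terms that do not concern it. All the paths then advance for $\widetilde{\mathcal O}(d)$ bits, so their costs do not add up. The main step of the proof is to show that no encoding advances most of the paths for much less than $d$ bits. Proposition 1 does this by summarizing an arbitrary broadcast with a subspace, whose usefulness is measured by a log-determinant.

Several ingredients come from earlier work:

- Chains split among clients, and flat regions that hide directions, are standard in lower bounds for optimization [1, 23]. The sequential structure is that of pointer chasing [17].
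- The use of a long list against a long message comes from asymmetric communication complexity [15].
- Serving many receivers with one message by means of their side information is index coding [2].
- Marsden et al. [14] used the cost of storing vectors of a hidden subspace to prove memory lower bounds.
- Proposition 1 is a Euclidean analogue of density restoration in lifting theorems [9]. Its proof uses a second-moment computation of the type known for spiked random matrices [18].

## 3 Proposed Hard Instance

The parameters are listed in Table 2. We have not tried to optimize the constants.

**Table 2.** Parameters of the instance.

| Value | Role |
|---|---|
| $k=\lfloor10^{-3}\kappa^{1/12}\rfloor$ | length of a path |
| $m=10^{12}k^6,\quad N=m(k+1)$ | numbers of paths and of nodes |
| $r=\lfloor n/(2N)\rfloor$ | number of clients per link |
| $w=2kN^2\lceil\log d\rceil,\quad W=Nw$ | hidden dimension, per node and in total |
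| $\sigma^2=1/N$ | sensitivity of a client to the other nodes |
| $D=\lfloor10^{-8}d/k^3\rfloor$ | number of rows of a client's matrix |
| $b=10^{-5}D/k^2,\quad T=\lceil e^{3b}\rceil$ | $T$ is the number of constraints per client |

**Construction 1.**

1. Take $m$ disjoint paths, each with nodes at depths $0,\ldots,k$. The nodes of depth $0$ are the *roots*. A *link* $\ell=(v,v')$ of depth $j$ joins the nodes of depths $j-1$ and $j$ of one path.

2. Draw $X\in\mathbb R^{d\times W}$ uniformly among the matrices with orthonormal columns. Split the $W$ column indices into $N$ blocks of size $w$, one for each node.

3. For each node $v$, draw $\xi_v\in\mathbb R^W$ with independent uniform entries $\pm w^{-1/2}$ on its block and zeros elsewhere. For a link $\ell=(v,v')$, let $\xi_\ell:=(\xi_v-\xi_{v'})/\sqrt2$. Let $X_{-\ell}$ be $X$ without the blocks of $v$ and $v'$.

4. Assign $r$ *list clients* to each link. For each list client $i$ of link $\ell$, independently:
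   - Draw $G_i\in\mathbb R^{D\times d}$ with independent rows of law $\mathcal N\big(0,\,I-X_{-\ell}X_{-\ell}^\top/(1+\sigma^2)\big)$.
   - Set $a_i:=G_iX\xi_\ell+\sigma z_i$, with $z_i\sim\mathcal N(0,I_D)$.
   - Draw a list of $T$ independent *decoys* of law $\gamma:=\mathcal N(0,(1+\sigma^2)I_D)$. Replace a uniformly chosen entry by $a_i$, and call the result $\mathcal A_i$.
   - Let $\mathcal P_i:=\{x:\langle a,G_ix\rangle\le D/(20k)\text{ for all }a\in\mathcal A_i\}$.

5. The remaining clients, of which there are at least $n/2$, are the *root clients*. They have $\mathcal P_i:=\{x:\langle y,x\rangle\ge m\}$, where $y:=\sum_{v\text{ root}}X\xi_v$.

6. For every client, set
$$f_i(x):=\frac\mu2\|x\|^2+\frac{L-\mu}2\operatorname{dist}(x,\mathcal P_i)^2.$$

Each $\mathcal P_i$ is nonempty, closed and convex, so each $f_i$ is $L$-smooth and $\mu$-strongly convex.

**Theorem 1.** *There is an absolute constant $\kappa_0$ with the following property. Suppose that*

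$$\kappa\ge\kappa_0,\qquad n\ge\kappa,\qquad d\ge\kappa^5,\qquad nU\le\exp(d/\sqrt\kappa),\tag{3}$$

*and that*

$$B\le10^{-9}\,d\,\kappa^{1/12}.$$

*Then, on the random instance of Construction 1, every $(U,B)$-protocol outputs an acceptable point with probability at most $1/10$.*

**Remark 1.** Some limit on the uplink is necessary. If the scale of the problem is known, each client can tabulate its function on a net of $\mathcal O(\kappa)^{d/2}$ points. The server can then solve (2) without broadcasting anything.

**Remark 2.** The class of instances grows with $\kappa$. So, for arbitrary parameters, the theorem applies with $\kappa$ replaced by $\min\{\kappa,\,n,\,d^{1/5},\,(d/\log(nU))^2\}$, provided this number is at least $\kappa_0$. For example, if $n,\kappa\ge d^{1/5}$ and $nU$ is polynomial in $d$, the broadcast needs $\Omega(d^{61/60})$ bits.

## 4 Communication Complexity

Bounds such as (1) concern the expected cost, and they depend logarithmically on the size of the local gradients at the solution. For a fair comparison, we call an instance *normalized* if

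$$0.9\le\|x^\star\|\le1\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\|\nabla f_i(x^\star)\|^2\le L\mu.$$

**Theorem 2.** *Let $\kappa\ge\kappa_0$, $d\ge\kappa^5$, $\kappa\le n\le\exp(d/(2\sqrt\kappa))$ and $c\in(0,1]$. Suppose that an algorithm satisfies $\mathbb E\|\hat x-x^\star\|^2\le\frac14\|x^\star\|^2$ on every normalized instance. Then, on some normalized instance,*

$$\boxed{\ \mathbb E[\mathrm{TotalCom}]\ \ge\ 10^{-11}\,c\,d\,\kappa^{1/12}\ \text{ bits}.\ }$$

Under these conditions, (1) is $\widetilde{\mathcal O}(d)$ when $c=0$. For every fixed $c>0$, the cost of any algorithm is larger by a power of $\kappa$.

More generally, fix $c,\alpha,p>0$, and take $n=d$ to be a large enough power of $\kappa$. Theorem 2 then excludes every guarantee of the form

$$\widetilde{\mathcal O}\big(d\sqrt{\kappa/n}+d^{1-\alpha}\kappa^p+d\big),$$

where $\widetilde{\mathcal O}$ may hide any power of $\log(nd\kappa)$. So bidirectional compression cannot extend double acceleration to the downlink.

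## 5 Conclusion

With many clients and a large dimension, LT and CC remove the polynomial dependence on $\kappa$ from the uplink. We have shown that no technique removes it from a common broadcast, even with exponentially long uploads. We have not determined the optimal exponent: our bound gives $1/12$, and the algorithms of Section 1.3.1 give $1/2$. Our bound is also asymptotic, with very large constants. Narrowing the gap and weakening the condition $d\ge\kappa^5$ are natural next steps.

## Appendix A. Proof of Theorem 1

We write $o(\cdot)$ for limits as $\kappa\to\infty$, uniformly under (3). All inequalities are meant for $\kappa_0$ large enough. By averaging over the shared randomness, we may assume that the protocol is deterministic. By padding, we may assume that $B=\lfloor10^{-5}kd\rfloor$. We allow list client $i$ to see $(G_i,\mathcal A_i)$, which determines $f_i$.

We have $\kappa\ge10^{36}k^{12}$, $d\ge k^{60}$, $b=(1+o(1))10^{-13}d/k^5$ and $W^2=\mathcal O(k^{44}\log^2d)$. Hence

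$$\log(nUB)+W^2=o(b),\qquad r\ge\frac n{4N},\qquad\varrho:=\frac{k^2Nd}{D\kappa}\le10^{-9}.\tag{4}$$

### A.1 Location of the Solution

Let $x^\circ:=\sum_vX\xi_v$. Its $N$ terms are orthonormal, so $\|x^\circ\|^2=N$.

**Lemma 1.** *With probability at least $0.97$,*

$$f(x^\star)\le\mu N/2,\qquad\|x^\star\|^2\le N,\qquad\langle x^\star,x^\circ\rangle\ge0.9N.$$

*Proof.* We condition on $X$ and on the $\xi_v$. Let $i$ be a list client of link $\ell$. The entries of $G_ix^\circ$ are independent centered Gaussians of variance $2+(N-2)\sigma^2/(1+\sigma^2)\le3$. The covariance of a row of $G_i$ fixes the vector $X\xi_\ell$, which is orthogonal to $x^\circ$. So $a_i$, like each decoy, has law $\gamma$ and is independent of $G_ix^\circ$. For any such $a$, a Chernoff bound with $\tau:=1/(20k)$ and parameter $\tau/12$ gives

$$\mathbb P\big(\langle a,G_ix^\circ\rangle>\tau D\big)\le e^{-\tau^2D/12}\,(1-\tau^2/24)^{-D/2}\le e^{-\tau^2D/24}\le e^{-10b}.$$

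Also $\langle y,x^\circ\rangle=m$. So $x^\circ$ lies in every $\mathcal P_i$, except with probability $nTe^{-10b}=o(1)$. In that case $f(x^\star)\le f(x^\circ)=\mu N/2$, and therefore

$$\|x^\star\|^2\le N,\qquad\sum_i\operatorname{dist}(x^\star,\mathcal P_i)^2\le2nN/\kappa.\tag{5}$$

There are at least $n/2$ root clients, so (5) gives $\langle y,x^\star\rangle\ge m-2\sqrt{mN/\kappa}\ge0.99m$.

Give each link of depth $j$ the weight $\alpha_\ell:=k+1-j\le k$. Then

$$x^\circ=(k+1)y-\sqrt2\sum_\ell\alpha_\ell X\xi_\ell,\qquad\sum_\ell\alpha_\ell=kN/2.$$

For a list client $i$, with link $\ell(i)$, let $h_i:=G_i^\top a_i/D$. These vectors are independent. They satisfy $\mathbb Eh_i=X\xi_{\ell(i)}$ and $\mathbb E\|h_i-\mathbb Eh_i\|^2\le6d/D$. Let $\eta:=\frac1r\sum_i\alpha_{\ell(i)}(h_i-\mathbb Eh_i)$. By Markov's inequality, with probability at least $0.98$,

$$\sum_i\|h_i\|^2\le\frac{700\,rNd}D,\qquad\|\eta\|^2\le\frac{600\,k^2Nd}{rD}.$$

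Since $a_i\in\mathcal A_i$, we have $\langle h_i,x^\star\rangle\le\tau+\|h_i\|\operatorname{dist}(x^\star,\mathcal P_i)$. By the Cauchy–Schwarz inequality, (4), (5) and $n\ge\kappa$,

$$\sum_\ell\alpha_\ell\langle X\xi_\ell,x^\star\rangle=\frac1r\sum_i\alpha_{\ell(i)}\langle h_i,x^\star\rangle-\langle\eta,x^\star\rangle\le N\Big(\frac1{40}+\sqrt{5600\varrho}+\sqrt{2400\varrho}\Big)\le0.04N.$$

Thus $\langle x^\circ,x^\star\rangle\ge0.99N-0.04\sqrt2\,N\ge0.9N$. ∎

### A.2 What the Uplink Reveals

Fix a list client $i$, a value $G$ of its matrix, and a string $\beta\in\{0,1\}^B$. Feed the client with $\beta$, whatever it uploads. Its messages are then functions of its list. Let $P^0$ be their law when the list contains only decoys. Let $P^a$ be their law when a uniformly chosen entry is replaced by $a$. We say that the client *leaks* $a$ in round $t$ if

$$P^a(M_i^0,\ldots,M_i^t)>(1+1/n)\,P^0(M_i^0,\ldots,M_i^t).$$

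Let $u_i^t(G,a,\beta)$ be the probability under $P^a$ of a leak in one of the rounds $0,\ldots,t$. It depends on $\beta$ only through $\beta_{\le t}$. In the actual run, a leak refers to $G_i$, $a_i$ and the actual broadcast.

**Lemma 2.** *For all $i,t,G,\beta$, we have $\mathbb E_{a\sim\gamma}\,u_i^t(G,a,\beta)\le e^{-b}$.*

*Proof.* Split the event of a leak according to the first round in which one occurs. This shows that its probability under $P^0$ is at most $\frac n{n+1}u_i^t$. So $u_i^t\le(n+1)\,\mathrm{TV}(P^a,P^0)$.

If $a\sim\gamma$, the entries $A_1,\ldots,A_T$ of the list are independent with law $\gamma$, and the whole sequence $M$ of messages has law $P^0$. Conditioning on the position of $a$, which is independent of $a$, gives

$$\mathbb E_a\,\mathrm{KL}(P^a\|P^0)=I(a;M)\le\frac1T\sum_jI(A_j;M)\le\frac{I(A_1,\ldots,A_T;M)}T\le\frac{(B+1)(U+1)}T.$$

We conclude by Pinsker's inequality, $T\ge e^{3b}$ and (4). ∎

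### A.3 What the Broadcast Reveals

For a list client $i$ of link $\ell$, let $\Xi_i$ be the set of the $4^w$ possible values of $\xi_\ell$. For $\xi\in\Xi_i$ and a fixed string $\beta$, let

$$F_i^t(X,\xi,\beta):=\mathbb E\big[u_i^t(G_i,a_i,\beta)\mid X,\ \xi_\ell=\xi\big].$$

Set $\theta:=b/(2D)=1/(2\cdot10^5k^2)$. A unit vector $\xi\in\mathbb R^W$ is *cold* for a matrix $H$ if $\xi^\top H\xi\le1+\theta$.

**Proposition 1.** *There are a random seed $\omega$, independent of the instance, and a procedure with input $(X,\beta,\omega)$ and stages $t=0,\ldots,B$. Stage $t$ uses only $(X,\beta_{\le t},\omega)$, and it either aborts or returns a symmetric $W\times W$ matrix $H_t$. On every input for which the procedure does not abort:*

*(i) $I\preceq H_0\preceq\cdots\preceq H_B\preceq(N+1)I$ and $\log\det H_B\le k/50$.*

*(ii) $F_i^t(X,\xi,\beta)\le e^{-b/16}$ for every $t$, every list client $i$, and every $\xi\in\Xi_i$ that is cold for $H_t$.*

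*When $\beta$ is the actual broadcast, the procedure aborts with probability at most $0.02$.*

The proof is in Appendix B.

### A.4 Progress Along the Paths

We run the procedure on the actual broadcast and use the following terms.

- A link $\ell$ is *cold at time $t$* if $\xi_\ell$ is cold for $H_t$. By (i), a link that stops being cold never becomes cold again.
- For $t\le B+1$, $\mathcal L_t$ is the set of links with a client that has leaked in a round strictly before $t$.
- A node is *hidden at time $t$* if it is neither a root nor an endpoint of a link of $\mathcal L_t$.

**Step 1: few clients leak while their link is cold.** Condition on $X$, the $\xi_v$ and $\omega$. The data of the list clients are then independent. Fix a string $\beta$ on which the procedure does not abort. Apply (ii) at the last time when the link of client $i$ is cold, if there is one. It shows that this client, fed with $\beta$, leaks while its link is cold with probability at most $e^{-b/16}$.

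Now take a union bound over all strings and all sets of $m/50$ clients. The probability that, for some such string, at least $m/50$ clients leak while their links are cold is at most

$$2^B\big(ne^{-b/16}\big)^{m/50}\le2^Be^{-bm/1600}=o(1),$$

since $bm/1600\ge3B$. This bound covers the actual broadcast, however it depends on the clients' data.

**Step 2: hidden nodes behave like fresh random vectors.** For $t\le B$, let $K_t:=H_t-I$, or $K_t:=0$ if the procedure has aborted by stage $t$. Let $K_{B+1}:=X^\top\hat x\hat x^\top X$. Each $K_t$ is positive semidefinite. It is a function of $X$, $\omega$ and the messages of the rounds before $t$. We claim that, with probability $1-o(1)$,

$$\sum_{v\text{ hidden at }t}\xi_v^\top K_t\,\xi_v\le\frac{\operatorname{tr}K_t}{kN}\qquad\text{for all }t\le B+1.\tag{6}$$

Fix $t$ and a set $\mathcal L$ of links. Let $\mathbb P_{\mathcal L}$ be the law of the experiment in which $a_i$ is inserted in the list only for the clients of links in $\mathcal L$.

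Condition on $X$, $\omega$, the $\xi_v$ and all the pairs $(G_i,a_i)$. The lists are then independent, and the server and the root clients are deterministic. So the probability of a transcript of the rounds before $t$ is a product with one factor for each list client. Under $\mathbb P_{\mathcal L}$, the factor $P^{a_i}$ is replaced by $P^0$ for the clients outside $\mathcal L$. A transcript with $\mathcal L_t=\mathcal L$ is therefore at most $(1+1/n)^n\le3$ times as likely under $\mathbb P$ as under $\mathbb P_{\mathcal L}$.

Let $v$ be neither a root nor an endpoint of a link of $\mathcal L$. Under $\mathbb P_{\mathcal L}$, the vector $\xi_v$ is independent of $K_t$. For every unit vector $z$, the sub-Gaussian bound for random signs gives $\mathbb E\exp(w\langle z,\xi_v\rangle^2/4)\le\sqrt2$. Apply Jensen's inequality to the spectral decomposition of the diagonal block $K_t[v]$ of node $v$, and then Markov's inequality. We obtain

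$$\mathbb P_{\mathcal L}\Big(\xi_v^\top K_t\xi_v>\frac{\operatorname{tr}K_t[v]}{kN}\Big)\le\sqrt2\,e^{-w/(4kN)}\le\sqrt2\,d^{-N/2}.$$

Summing over $t$, $\mathcal L$ and $v$ shows that (6) fails with probability at most $3\sqrt2\,(B+2)2^NNd^{-N/2}=o(1)$.

From now on, we assume that the procedure does not abort and that the conclusions of Lemma 1, Step 1 and Step 2 hold. This has probability at least $0.95-o(1)\ge0.9$.

**Step 3: most paths advance by at most one link per epoch.** An *epoch* is a maximal interval $[t_0,t_1]$ of times on which $\lfloor\log\det H_t\rfloor$ is constant. There are at most $k/50+1$ epochs. A link is *exceptional* for an epoch if both its endpoints are hidden at $t_0$ and it is not cold at $t_1$.

Let $\Phi$ be the matrix whose columns are the orthonormal vectors $\xi_v$, for $v$ hidden at $t_0$. Since $h-1\le h\log h$ for $h\ge1$, property (i) gives $\operatorname{tr}K_{t_0}\le(N+1)k/50\le kN$. By (6), $\operatorname{tr}(\Phi^\top K_{t_0}\Phi)\le1$. In particular $\|H_{t_0}^{1/2}\Phi\|^2\le2$.

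Write $H_{t_1}=H_{t_0}^{1/2}(I+Q)H_{t_0}^{1/2}$. Then $Q\succeq0$ and $\operatorname{tr}Q\le\det(I+Q)-1\le2$. Therefore

$$\operatorname{tr}(\Phi^\top K_{t_1}\Phi)\le1+2\operatorname{tr}Q\le5.$$

For $\ell=(v,v')$, we have $\xi_\ell^\top K_{t_1}\xi_\ell\le\xi_v^\top K_{t_1}\xi_v+\xi_{v'}^\top K_{t_1}\xi_{v'}$. Each node belongs to at most two links. So an epoch has at most $10/\theta$ exceptional links, and all the epochs together have $\mathcal O(k^3)\le m/50$.

Call a path *clean* if it has no exceptional link and none of its clients leaks while its link is cold. At most $m/25$ paths are not clean.

On a clean path, let $j(t)$ be the largest depth of a link of $\mathcal L_t$, or $0$ if there is none. Consider an epoch $[t_0,t_1]$ and a link of this path that belongs to $\mathcal L_{t_1+1}$. That link is not cold at $t_1$. As it is not exceptional, one of its endpoints is not hidden at $t_0$, and so has depth at most $j(t_0)$. Hence $j(t_1+1)\le j(t_0)+1$. Since $j(0)=0$, we get $j(B+1)\le k/50+1$.

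**Step 4: the output.** By Step 3, the number of nodes that are not hidden at time $B+1$ is at most $N/25+m(k/50+2)\le N/16$. Their contribution to $\langle\hat x,x^\circ\rangle$ is at most $\frac14\sqrt N\|\hat x\|$. By (6) with $t=B+1$ and the Cauchy–Schwarz inequality, the hidden nodes contribute at most $\|\hat x\|/\sqrt k$. So

$$\langle\hat x,x^\circ\rangle\le0.3\,\|\hat x\|\,\|x^\circ\|.$$

By Lemma 1, $x^\star\ne0$ and $\langle x^\star,x^\circ\rangle\ge0.9\,\|x^\star\|\,\|x^\circ\|$. Thus either $\hat x=0$, or the angle between $\hat x$ and $x^\star$ is at least $\arccos0.3-\arccos0.9>\pi/4$. In both cases $\|\hat x-x^\star\|^2>\frac12\|x^\star\|^2$. ∎

## Appendix B. Proof of Proposition 1

### B.1 Cells

Let $S$ be a subspace of $\mathbb R^d$. An *$S$-cell* $\mathcal C$ is the set of all $d\times W$ matrices $X$ with orthonormal columns and a given value of $\Pi_SX$. It is one orbit of the group of orthogonal maps that fix $S$ pointwise, so it has a uniform probability measure $\lambda_{\mathcal C}$. Define

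$$H(S,X):=\Big(I-\frac{X^\top\Pi_SX}{1+\sigma^2}\Big)^{-1},\qquad\Sigma:=(1+\sigma^2)H(S,X)^{-1}=X^\top(I-\Pi_S)X+\sigma^2I.$$

The matrix $H(S,X)$ is constant on each $S$-cell. It increases with $S$ and lies between $I$ and $(N+1)I$. For $X,X'$ in the same $S$-cell, let

$$S':=S+\operatorname{range}(X'),\qquad\Delta(X,X'):=\frac{\det H(S',X)}{\det H(S,X)}\in\big[1,(N+1)^W\big].$$

**Lemma 3.** *If $\dim S+2W\le d/2$, then $\mathbb E_{X\sim\lambda_{\mathcal C}}\,\Delta(X,X')^{d/8}\le e^{W^2}$ for every $X'\in\mathcal C$.*

*Proof.* First enlarge $S$ by a single unit vector $s\perp S$. Let $\Sigma_0:=\Sigma-\sigma^2I$. We can write $(I-\Pi_S)X=R\Sigma_0^{1/2}$, where $R$ is a uniform orthonormal $W$-frame of $S^\perp$. The determinant of $H$ is multiplied by

$$\big(1-\|\Sigma^{-1/2}\Sigma_0^{1/2}R^\top s\|^2\big)^{-1}\le\big(1-\|R^\top s\|^2\big)^{-1}.$$

The variable $\|R^\top s\|^2$ has law $\mathrm{Beta}(W/2,\alpha)$, with $\alpha=(d-\dim S-W)/2\ge d/4$. Since $W$ is even,

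$$\mathbb E\big(1-\|R^\top s\|^2\big)^{-d/8}=\prod_{j=0}^{W/2-1}\frac{\alpha+j}{\alpha-d/8+j}\le2^{W/2}.$$

Given its cell for the enlarged subspace, $X$ is uniform on that cell. We can therefore repeat the argument, and we reach $S'$ in at most $W$ steps. ∎

### B.2 A Second-Moment Bound

**Lemma 4.** *Let $\mathcal C$ be an $S$-cell whose matrix $H$ satisfies $\log\det H\le k/50$. Fix a list client $i$ of link $\ell$, and $\xi\in\Xi_i$. Let $p_X(g,a)$ be the joint density of one row of $G_i$ and the corresponding entry of $a_i$, given $X$ and $\xi_\ell=\xi$. There is a probability density $\nu$ on $\mathbb R^d\times\mathbb R$, with marginals $\nu_g$ and $\nu_a=\mathcal N(0,1+\sigma^2)$, such that*

$$\int\frac{\nu^2}{\nu_g\otimes\nu_a}\le\xi^\top H\xi\tag{7}$$

*and, for all $X,X'\in\mathcal C$,*

$$\Big(\int\frac{p_X\,p_{X'}}\nu\Big)^D\le e^{b/32}\,\Delta(X,X')^{d/16}.\tag{8}$$

*Proof.* Let $E\in\mathbb R^{W\times q}$ have $\xi$ as its first column, followed by the coordinate vectors outside the two blocks of $\ell$. Its columns are orthonormal. Set

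$$Y:=\Pi_SXE,\qquad Z:=(I-\Pi_S)XE,\qquad Z':=(I-\Pi_S)X'E,\qquad A:=E^\top\Sigma E.$$

The matrices $Y$ and $A$ depend only on the cell, and

$$A=Z^\top Z+\sigma^2I=Z'^\top Z'+\sigma^2I,\qquad Y^\top Y+A=(1+\sigma^2)I,\qquad EA^{-1}E^\top\preceq\Sigma^{-1}.\tag{9}$$

The last relation holds because $\Sigma^{1/2}EA^{-1}E^\top\Sigma^{1/2}$ is an orthogonal projector.

*The reference density.* Let $g$, $z$, $\zeta$ be independent standard Gaussian vectors. Consider $E^\top X^\top g+\sigma z\in\mathbb R^q$. Condition on its last $q-1$ entries being zero, and call its first entry $a$. Then $(g,a)$ has density $p_X$.

Define $\nu$ in the same way, starting from the vector $Y^\top g+A^{1/2}\zeta$. Both vectors have law $\mathcal N(0,(1+\sigma^2)I)$, so $\nu_a$ is as stated. Write $\varphi_\Lambda$ for the density of $\mathcal N(0,\Lambda)$, and $\bar a:=(a,0,\ldots,0)$. With $c_0:=(2\pi(1+\sigma^2))^{(q-1)/2}$,

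$$p_X=c_0\,\varphi_I(g)\,\varphi_{\sigma^2I}(\bar a-Y^\top g-Z^\top g),\qquad\nu=c_0\,\varphi_I(g)\,\varphi_A(\bar a-Y^\top g).$$

*Proof of (7).* For a jointly Gaussian pair with $a$ scalar, the left side of (7) equals $\operatorname{Var}(a)/\operatorname{Var}(a\mid g)$. Here this ratio is $(1+\sigma^2)(A^{-1})_{11}$, which is at most $\xi^\top H\xi$ by (9).

*Proof of (8).* Under $\nu$, the vector $\zeta=A^{-1/2}(\bar a-Y^\top g)$ is centered Gaussian, with covariance

$$C=I-\frac{A^{1/2}\operatorname{diag}(0,1,\ldots,1)\,A^{1/2}}{1+\sigma^2}.$$

So $0\preceq C\preceq I$, and

$$\operatorname{tr}C\le1+\operatorname{tr}(I-H^{-1})\le1+\log\det H\le k.$$

Let $O:=A^{-1/2}Z^\top Z'A^{-1/2}$. Its singular values $o_1\ge o_2\ge\cdots$ are less than $1$. Let $\delta:=-\log\det(I-OO^\top)$ and $\Pi:=\Pi_{S'}-\Pi_S$. By (9), $Z'A^{-1}Z'^\top\preceq\Pi$. Using (9) once more,

$$e^{-\delta}\ge\det(I-\Pi ZA^{-1}Z^\top\Pi)\ge\det(I-\Pi X\Sigma^{-1}X^\top\Pi)=\frac{\det(\Sigma-X^\top\Pi X)}{\det\Sigma}=\frac1{\Delta(X,X')}.\tag{10}$$

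In $\int p_Xp_{X'}/\nu$, integrate first over the component of $g$ in $S^\perp$. The product of the two factors $\varphi_{\sigma^2I}$ becomes a centered Gaussian density on $\mathbb R^{2q}$. Its covariance has diagonal blocks $A$ and off-diagonal block $Z^\top Z'$, and it is evaluated at two copies of $\bar a-Y^\top g$. Thus

$$\int\frac{p_Xp_{X'}}\nu=e^{\delta/2}\ \mathbb E_\nu\exp\left(\|\zeta\|^2-\frac12\begin{pmatrix}\zeta\\ \zeta\end{pmatrix}^{\!\top}\begin{pmatrix}I&O\\O^\top&I\end{pmatrix}^{-1}\begin{pmatrix}\zeta\\ \zeta\end{pmatrix}\right).$$

Let $\bar O:=(O+O^\top)/2$. For $\Lambda\succ0$, we have $\frac12u^\top\Lambda^{-1}u\ge\langle u,v\rangle-\frac12v^\top\Lambda v$. Apply this to the block matrix, with $v$ made of two copies of $(I+\bar O)^{-1}\zeta$. It shows that the exponent is at most $\zeta^\top\bar O(I+\bar O)^{-1}\zeta$. This is at most $\zeta^\top\Gamma\zeta$, where $\Gamma$ is the positive part of $\bar O(I+\bar O)^{-1}$.

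The Fan–Hoffman inequality [3, Proposition III.5.1] states that the $j$-th largest eigenvalue of $\bar O$ is at most $o_j$. So the $j$-th largest eigenvalue of $\Gamma$ is at most $o_j/(1+o_j)$. Since $C\preceq I$, the ordered eigenvalues $s_j$ of $2C^{1/2}\Gamma C^{1/2}$ satisfy $0\le s_j\le2o_j/(1+o_j)<1$.

The function $\psi(s):=-\log(1-s)-s$ is increasing on $[0,1)$, and

$$\psi\Big(\frac{2o}{1+o}\Big)=-\log(1-o^2)+2\Big(\log(1+o)-\frac o{1+o}\Big)\le-\log(1-o^2)+o^2\le-2\log(1-o^2).$$

Moreover, $\|C\|_F^2\le\operatorname{tr}C\le k$ and $\|\Gamma\|_F^2\le\sum_jo_j^2\le\delta$. Hence

$$\log\mathbb E_\nu e^{\zeta^\top\Gamma\zeta}=-\frac12\sum_j\log(1-s_j)=\operatorname{tr}(C\Gamma)+\frac12\sum_j\psi(s_j)\le\sqrt{k\delta}+\delta.$$

Finally, by the inequality of arithmetic and geometric means and the choice of $D$,

$$D\log\int\frac{p_Xp_{X'}}\nu\le\frac{3D}2\delta+D\sqrt{k\delta}\le\Big(\frac{3D}2+\frac d{32}\Big)\delta+\frac{8kD^2}d\le\frac d{16}\delta+\frac b{32}.$$

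Together with (10), this proves (8). ∎

We call $X$ *regular* for $(S,\beta_{\le t})$ if $F_i^t(X,\xi,\beta)\le e^{-b/16}$ for every list client $i$ and every $\xi\in\Xi_i$ that is cold for $H(S,X)$. The next lemma shows that irregular matrices in the same cell must overlap.

**Lemma 5.** *Fix $\beta_{\le t}$ and an $S$-cell with $\log\det H\le k/50$. Let $P$ be a probability measure on the irregular matrices of this cell, and let*

$$V(X):=\mathbb E_{X'\sim P}\,\Delta(X,X')^{d/16}.$$

*Then $\mathbb E_{X\sim P}\log V(X)\ge b/40$.*

*Proof.* There are at most $n4^w$ pairs $(i,\xi)$, and coldness is the same throughout the cell. So some pair with $\xi$ cold satisfies

$$\mathbb E_PF_i^t(X,\xi,\beta)\ge\frac{e^{-b/16}}{n4^w}.$$

Let $u:=u_i^t(\cdot,\cdot,\beta)$, which takes values in $[0,1]$, and let $\nu$ be given by Lemma 4. By the Cauchy–Schwarz inequality, Lemma 2 and (7),

$$\int u\,\nu^{\otimes D}\le\big(e^{-b}(1+\theta)^D\big)^{1/2}\le e^{-b/4}.$$

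By the Cauchy–Schwarz inequality again, and by (8),

$$\big(\mathbb E_PF_i^t\big)^2=\Big(\int u\ \mathbb E_P\,p_X^{\otimes D}\Big)^2\le e^{-b/4}\ \mathbb E_{P\otimes P}\Big(\int\frac{p_Xp_{X'}}\nu\Big)^D\le e^{-7b/32}\ \mathbb E_{P\otimes P}\,\Delta^{d/16}.$$

By (4), $(n4^w)^2\le e^{b/32}$. It follows that

$$\mathbb E_{P\otimes P}\,\Delta^{d/16}\ge e^{b/16}.\tag{11}$$

This holds for every probability measure on the irregular matrices of the cell. If the set $\{V<\frac12e^{b/16}\}$ had $P$-measure at least $1/2$, then $P$ conditioned on this set would violate (11). Since $V\ge1$, we obtain $\mathbb E_P\log V\ge\frac12(b/16-\log2)\ge b/40$. ∎

### B.3 The Procedure

The procedure maintains a subspace $S$, initially $\{0\}$, and a *record*, initially empty. The record always determines $S$ and the $S$-cell of $X$. Stage $t$ runs as follows.

1. If $t\ge1$, add $\beta_t$ to the record.
2. Add to the record one bit saying whether $X$ is regular for $(S,\beta_{\le t})$. If it is, return $H_t:=H(S,X)$ and end the stage.
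3. Otherwise, *refine*. Let $P$ be the conditional law of $X$ given the record, in the experiment where $\beta$ is the actual broadcast. Using a fresh part of $\omega$, draw $X'$ from the law $\Delta(X,X')^{d/16}P(dX')/V(X)$, with $V$ as in Lemma 5. Replace $S$ by $S'$. Add $X'$ and the new cell of $X$ to the record.
4. Abort if $\log\det H(S,X)>k/50$, or if the total number of refinements has reached $J_{\max}:=\lfloor d/(4W)\rfloor$. Otherwise, go back to step 2.

The number of steps is bounded. We fix versions of the conditional laws one step after another, and we abort on the null set of records for which $P$ is not concentrated on the irregular matrices of the current cell. This makes the procedure a fixed measurable function of $(X,\beta,\omega)$, defined for every string $\beta$. Properties (i) and (ii) hold by construction. It remains to bound the probability of aborting.

Define the *deficit* of a record as $\mathrm{KL}(P\|\lambda_{\mathcal C})$, where $P$ is the conditional law of $X$ and $\mathcal C$ is the current cell. The deficit starts at zero and is nonnegative. Adding one bit to the record increases it by at most $\log2$ in conditional expectation.

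Now consider a refinement, conditionally on the preceding record. Let $\pi$ be the joint law of $(X,X')$. Then

$$\mathrm{KL}(\pi\,\|\,\lambda_{\mathcal C}\otimes P)=\mathrm{KL}(P\|\lambda_{\mathcal C})+\frac d{16}\,\mathbb E_\pi\log\Delta-\mathbb E_P\log V.$$

We split the left side by the chain rule, using the statistic $(X',\mathcal C')$, where $\mathcal C'$ is the new cell.

- Under $\lambda_{\mathcal C}\otimes P$, the law of $X$ given this statistic is $\lambda_{\mathcal C'}$. So the conditional term is the expected new deficit.
- The quantity $\Delta$ is a function of this statistic. The variational inequality $\mathrm{KL}(P_1\|P_2)\ge\mathbb E_{P_1}h-\log\mathbb E_{P_2}e^h$ and Lemma 3 show that the marginal term is at least $\frac d8\mathbb E_\pi\log\Delta-W^2$.

By Lemma 5, a refinement therefore lowers the deficit, in conditional expectation, by at least

$$\frac d{16}\,\mathbb E_\pi\log\Delta+\frac b{40}-W^2.$$

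Let $J$ be the number of refinements, and let $H_{\rm end}$ be the last value of $H(S,X)$. The terms $\log\Delta$ add up to $\log\det H_{\rm end}$. At most $2B+1+J$ single bits are recorded. Summing over the steps gives

$$\frac d{16}\,\mathbb E\log\det H_{\rm end}+\Big(\frac b{40}-W^2-1\Big)\mathbb EJ\le(2B+1)\log2\le2B.$$

By (4), the coefficient of $\mathbb EJ$ is at least $b/80$. By Markov's inequality, the probability of aborting is at most

$$\frac{1600B}{kd}+\frac{160B}{bJ_{\max}}\le0.016+\mathcal O(kW/b)\le0.02.\qquad∎$$

## Appendix C. Proof of Theorem 2

Replace each $f_i$ of Construction 1 by $x\mapsto f_i(\sqrt N\,x)/N$. This change of scale affects neither $L$, $\mu$ nor Theorem 1. A nonnegative $L$-smooth function satisfies $\|\nabla f_i\|^2\le2Lf_i$. By Lemma 1, the rescaled instance is therefore normalized with probability at least $0.97$.

Let $B:=\lfloor10^{-9}d\kappa^{1/12}\rfloor$. Suppose that the expected TotalCom is at most $cB/10$ on every normalized instance. Stop the algorithm just before its cost would exceed $cB$. This yields a $(B,B)$-protocol, and $nB\le\exp(d/\sqrt\kappa)$.

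On a normalized instance, Markov's inequality shows that the original output is acceptable with probability at least $1/2$. It also shows that the algorithm is stopped with probability at most $1/10$. So the stopped algorithm succeeds on the random instance with probability at least $0.97\cdot0.4>1/10$. This contradicts Theorem 1. Since $cB/10\ge10^{-11}c\,d\,\kappa^{1/12}$, the result follows. ∎
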